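# A Variable Metric Bundle Method for Convex Functions with Pointwise Bounds on the Spectrum

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the black-box minimization, within $\varepsilon$, of a convex function over a Euclidean ball of radius $R$ in arbitrary dimension. On the doubled ball, the function is $G$-Lipschitz and the $j$-th largest eigenvalue of its generalized Hessians is at most $L_j\in[0,+\infty]$. The eigenvectors may vary freely from point to point. We prove that the optimal number of calls is, up to logarithmic factors,
$$\min\Big\{G^2R^2/\varepsilon^2,\ \min_{j\ge1}\, j\big(1+\sqrt{L_jR^2/\varepsilon}\big)\Big\}.$$
The spectral term is attained by a deterministic variable metric bundle method, null-steps included. The lower bound holds, in high dimension, for $C^2$ functions and for randomized methods calling the black box in the doubled ball. For small $\varepsilon$, the bounds match up to constants for step profiles and for $L_j=Lj^{-a}$ with $a\neq2$. In particular, a decay $j^{-a}$ with $a<2$ does not improve the worst-case order of the accelerated gradient method.

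**Key words.** Bundle methods, convex optimization, Moreau-Yosida regularization, oracle complexity, space dilation, variable metric.

**AMS Subject Classification.** Primary: 90C25. Secondary: 65K05, 90C60, 49J52.

## 1 Introduction

We consider a convex function $f:\mathbb R^N\to\mathbb R$, known through a black box that returns $f(x)$ and one arbitrary subgradient $g(x)$. Let $B$ be the closed Euclidean ball of radius $R$ about $0$. We seek $x\in B$ with
$$f(x)\le f^*+\varepsilon,\qquad f^*:=\min_B f=f(x^*).$$

Lemaréchal and Sagastizábal [LS94] proposed to give a bundle method a metric that learns the curvature of the Moreau-Yosida regularization of $f$. Their result on speed concerns a smooth $f$, exact proximal points and a scalar metric. We address the question that underlies their proposal: when the curvature is concentrated in a few directions, how many calls can be saved by exploiting it?

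For a quadratic with eigenvalues at most $L_1\ge L_2\ge\cdots$ and a minimizer in $B$, the answer is classical. Conjugate gradients remove one large eigenvalue per step (see [AL86]), and need
$$O\Big(\min_j\big[\,j+\sqrt{L_jR^2/\varepsilon}\,\big]\Big)\tag{1}$$
calls. A general convex function differs from a quadratic in three ways:

(i) the directions of large curvature move with the point;

(ii) the curvature may be infinite, as it is across a kink;

(iii) the Hessian, where it exists, need not have a useful modulus of continuity.

The earlier results closest to ours restrict at least one of these features, or are local.

- The $\mathcal{VU}$-theory [LOS00] separates smooth and nonsmooth directions. It yields superlinear convergence of descent-steps near a regular minimizer [MS05]. A related local structure gives a nearly linear rate in [DJ22].
- For functions with $p$ unknown smooth pieces and quadratic growth of modulus $\mu$, global linear convergence is proved in [ZS25]. Lin and Zhang [LZ26a], [LZ26b] obtain $O(p\sqrt{L/\mu}\log(1/\varepsilon))$ calls. Their argument compares two calls made in the same piece.
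- Spectral information is exploited for nonquadratic functions in [DSJ24] and [LZX+23], under assumptions controlling the variation of the Hessian.
- For the ordinary smooth and Lipschitz classes, bounds that are sharp in both dimension and accuracy are given in [OG26], extending [NY83] and [Nes83].

We allow (i), (ii) and (iii) together. We assume only that, on $2B$, the function is $G$-Lipschitz and its $j$-th eigenvalue is at most $L_j\in[0,+\infty]$, in the sense of Definition 1. Our main result, Theorem 13, states that the worst-case number of calls over all dimensions is, up to logarithmic factors,
$$K:=\min\Big\{\frac{G^2R^2}{\varepsilon^2},\ \min_{j\ge1}\Big[\,j+j\sqrt{L_jR^2/\varepsilon}\,\Big]\Big\}.\tag{2}$$
Methods may be randomized, and they call the black box in $2B$. Thus (1) survives for general convex functions, but its square root must be multiplied by $j$.

For small $\varepsilon$, we obtain the exact order in two families.

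- If $r$ eigenvalues are unrestricted and the others are at most $L$, the order is $(r+1)\sqrt{LR^2/\varepsilon}$. Acceleration is therefore possible with $r$ moving directions of nonsmoothness.
- If $L_j=Lj^{-a}$ with $a\ne2$, the order is $(LR^2/\varepsilon)^{1/\max\{2,a\}}$. For quadratics, (1) gives the exponent $1/(a+2)$, so every decay helps. For general convex functions, no decay with $a<2$ helps.

In §2 we define the class and show that a pointwise eigenvalue bound confines each approximate subdifferential near a subspace of small dimension. The algorithm is stated in §3. In §4, space dilations produce a matrix with which its metric can be compared. The upper and lower bounds are proved in §5, and §6 discusses the subproblem and the choice of parameters.

## 2 Some Results on Curvature

Eigenvalues of symmetric matrices are numbered decreasingly, $\lambda_1\ge\lambda_2\ge\cdots$. We write $|g|_W:=\langle Wg,g\rangle^{1/2}$ and
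$$\partial_\delta f(x):=\{g:\ f(y)\ge f(x)+\langle g,y-x\rangle-\delta\ \text{ for all }y\}.$$
This set is convex and compact. The letter $C$ denotes absolute constants.

**Definition 1.** A symmetric matrix $X$ is a *subhessian* of $f$ at $y$ if, for some $g$,
$$f(y+d)\ge f(y)+\langle g,d\rangle+\tfrac12\langle Xd,d\rangle+o(|d|^2).$$
A *profile* is a nonincreasing sequence $(L_j)_{j\ge1}$ in $[0,+\infty]$. Given $G$, $R$ and a profile, the class $\mathcal F$ consists of the convex functions $f:\mathbb R^N\to\mathbb R$ that are $G$-Lipschitz on $2B$ and satisfy $\lambda_j(X)\le L_j$ for all $j\le N$ and all subhessians $X$ at points of $2B$. □

Subhessians are the second-order subjets of [CIL92]. For $f\in C^2$, the condition reads $\lambda_j(\nabla^2f(y))\le L_j$. In general, it is a condition on the ordinary Hessians of
$$F_\mu(z):=\min_y\{f(y)+\tfrac\mu2|y-z|^2\}.$$
Denote the minimizer by $p(z)$. Recall that $p$ is nonexpansive and that $\nabla F_\mu(z)=\mu(z-p(z))$, so $\nabla^2F_\mu$ exists almost everywhere. The next proposition, a standard use of infimal convolution, interprets the class and is not needed in the later proofs.

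**Proposition 2.** *Let $O$ be open, $j\le N$ and $0\le L<\infty$. The following are equivalent.*

*(i) Every subhessian $X$ of $f$ at a point of $O$ satisfies $\lambda_j(X)\le L$.*

*(ii) For every $\mu>0$ and almost every $z$ with $p(z)\in O$, we have $\lambda_j(\nabla^2F_\mu(z))\le\mu L/(\mu+L)$.*

*Proof.* Assume (i). Let $H=\nabla^2F_\mu(z)$ exist, with $y=p(z)\in O$ and $g=\mu(z-y)$. Expanding the inequality $f(y+d)+\frac\mu2|y+d-z-v|^2\ge F_\mu(z+v)$ gives
$$f(y+d)\ge f(y)+\langle g,d\rangle+\tfrac12\langle Hv,v\rangle-\tfrac\mu2|d-v|^2+o(|v|^2).$$
If the bound in (ii) fails at $z$, then $H\succeq\frac{\mu\Lambda}{\mu+\Lambda}\Pi$ for some $\Lambda>L$ and some orthogonal projector $\Pi$ of rank $j$. The choice $v=d+(\Lambda/\mu)\Pi d$ shows that $\Lambda\Pi$ is a subhessian at $y$, a contradiction.

Assume (ii), and let $X$ be a subhessian at $y\in O$ with slope $g$. By convexity, $g\in\partial f(y)$. Choose $\mu>0$ with $X+\mu I\succ0$. The reversal of [LS94] gives $p(z)=y$ for $z:=y+g/\mu$. Since $d:=p(z+v)-y$ satisfies $|d|\le|v|$,
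$$F_\mu(z+v)-F_\mu(z)-\langle g,v\rangle\ge\tfrac12\langle Xd,d\rangle+\tfrac\mu2|d-v|^2+o(|v|^2)\ge\tfrac12\langle Yv,v\rangle+o(|v|^2),$$
where $Y:=\mu X(\mu I+X)^{-1}$. For each $\tau>0$, there is therefore a quadratic $\psi$ with Hessian $Y-\tau I$ such that the semiconvex function $\psi-F_\mu$ has a strict local maximum at $z$.

Jensen's lemma [CIL92, Lemma A.3] states that, in any neighborhood of a strict local maximum of a semiconvex function, the local maxima of its small linear perturbations fill a set of positive measure. At almost all these points, $\nabla^2F_\mu\succeq Y-\tau I$ and (ii) applies. Letting $\tau\downarrow0$ gives $\lambda_j(Y)\le\mu L/(\mu+L)$, that is, $\lambda_j(X)\le L$. □

**Example 3.** Suppose that each $y\in2B$ has a subspace $U_y$ of codimension at most $r$ on which
$$f(y+u)+f(y-u)-2f(y)\le L|u|^2+o(|u|^2).$$
By the min-max principle, we may take $L_{r+1}=L$. Here are two instances.

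(a) Let $f$ be a maximum of finitely many convex functions with $L$-Lipschitz gradients, at most $r+1$ of which are active at any one point of $2B$. Take $U_y$ orthogonal to the differences of the active gradients. The total number of pieces plays no role.

(b) Let $f(y)=\lambda_1(A_0+A(y))$, with $A$ linear and $\|A(u)\|\le|u|$. Suppose that the first and $(m+1)$-st eigenvalues differ by at least $\tau>0$ on $2B$. Let $U_y$ consist of those $u$ for which the compression of $A(u)$ to $m$ leading eigenvectors vanishes. Then $f(y\pm u)\le f(y)+|u|^2/(\tau-|u|)$ for small $u\in U_y$. Hence we may take $r=m(m+1)/2$ and $L=2/\tau$. □

Definition 1 is infinitesimal and relates no two points. The following theorem turns it into a statement about subgradients collected at different points, with constants independent of $N$.

**Theorem 4.** *Let $f\in\mathcal F$, $x\in B$, $\delta>0$ and $L_j<\infty$. There is a linear subspace $V$ with $\dim V<4j$ such that*
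$$\operatorname{dist}(g,V)^2\le16\,j\,\delta\,\big(L_j+2\delta/R^2\big)\qquad\text{for all }g\in\partial_\delta f(x).\tag{3}$$

*Proof.* We may assume that $\partial_\delta f(x)$ contains $4j$ independent vectors. Choose $a_1,\dots,a_{4j}$ in this set with maximal Gram determinant, and let $A$ be the matrix with these columns. Let $\gamma>0$ be the smallest distance from one $a_i$ to the span of the others, and let $V$ be the corresponding span. Every $g\in\partial_\delta f(x)$ lies within $\gamma$ of $V$, since otherwise an exchange would increase the determinant. It remains to bound $\gamma$.

Put $\eta:=2\delta/R^2$ and
$$\varphi(g):=\max_y\{\langle g,y-x\rangle-f(y)+f(x)-\tfrac\eta2|y-x|^2\}.\tag{4}$$
This function is finite, convex and nonnegative, and $\varphi\le\delta$ on $\partial_\delta f(x)$.

Let $\bar\alpha$ maximize $\varphi(A\alpha)-4j\delta|\alpha|^2$ over the unit simplex of $\mathbb R^{4j}$. The value at the barycenter is at least $-\delta$, so $|\bar\alpha|^2\le1/(2j)$. By the Cauchy-Schwarz inequality, the support $J$ of $\bar\alpha$ has $|J|\ge2j$ elements.

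Let $\Gamma$ be the Gram matrix of $(a_i)_{i\in J}$. The entry $(\Gamma^{-1})_{ii}$ is the inverse squared distance from $a_i$ to the span of the other vectors indexed by $J$. Hence $\operatorname{tr}\Gamma^{-1}\le|J|/\gamma^2$. It follows that more than $|J|/2\ge j$ eigenvalues of $\Gamma$ are at least $\gamma^2/2$. Consequently, there is a $j$-dimensional space $Z$ of vectors $\beta$ supported on $J$ with
$$\textstyle\sum_i\beta_i=0,\qquad|A\beta|^2\ge\tfrac12\gamma^2|\beta|^2.$$

Put $\bar g:=A\bar\alpha\in\partial_\delta f(x)$, and let $y$ attain the maximum in (4) for $g=\bar g$. Then $0\le\varphi(\bar g)\le\delta-\frac\eta2|y-x|^2$. Thus $|y-x|\le R$ and $y\in2B$.

For small $\beta\in Z$, the vector $\bar\alpha+\beta$ is in the simplex, so
$$\varphi(\bar g+A\beta)\le\varphi(\bar g)+8j\delta\langle\bar\alpha,\beta\rangle+4j\delta|\beta|^2.$$
Since $y-x\in\partial\varphi(\bar g)$, the linear term must equal $\langle y-x,A\beta\rangle$ on $Z$. With $\Lambda:=\gamma^2/(16j\delta)$, we obtain
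$$\varphi(\bar g+w)\le\varphi(\bar g)+\langle y-x,w\rangle+\frac{|w|^2}{2\Lambda}\qquad\text{for small }w\in AZ.$$

Bound the left side from below by using the point $y+d$ in (4). This gives
$$f(y+d)\ge f(y)+\langle\bar g-\eta(y-x),d\rangle-\tfrac\eta2|d|^2+\langle w,d\rangle-\frac{|w|^2}{2\Lambda}.$$
Take $w=\Lambda\Pi d$, where $\Pi$ is the orthogonal projector onto the $j$-dimensional space $AZ$. Then $\Lambda\Pi-\eta I$ is a subhessian at $y$. Hence $\Lambda-\eta\le L_j$, which is (3). □

When $L_j=0$ on the whole space, letting $R\to\infty$ confines $\partial_\delta f(x)$ to a subspace of dimension less than $4j$. In this sense, Theorem 4 is a quantitative relative of the cylinder theorems that go back to [HN59].

## 3 Statement of the Algorithm

The method runs in phases, each of which halves an upper bound on $f-f^*$. Within a phase, one subproblem selects both a point $z$ and a matrix $W\succ0$, the inverse of the metric. Given a bundle $(z_i,g_i)_{i\le k}$ and $\sigma>0$, it reads
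$$\begin{aligned}\min_{z\in B,\ W\succ0}\quad&\Phi(z,W):=\frac{|z|^2+\operatorname{tr}W}{\sigma^2}-N-\log\det\frac W{\sigma^2}\\ \text{subject to}\quad&\langle g_i,z-z_i\rangle+|g_i|_W\le0,\qquad i=1,\dots,k.\end{aligned}\tag{5}$$
The constraints say that the ellipsoid with center $z$ and shape $W$ satisfies all the cuts. The function $\Phi$ is nonnegative and has compact level sets, so (5) has a solution whenever it is feasible.

This subproblem combines known ideas. It regularizes the inscribed ellipsoid method [TKE88] with the function $\operatorname{tr}-\log\det$ of quasi-Newton theory [BN89]. A similar divergence and similar constraints occur in confidence-weighted learning [CDP08]. Counting cuts by a regularized determinant is done in [CCG05] and [OG26]. Calling the black box between the center and an auxiliary point is the usual device of accelerated methods; see [Nes83], [Lan15], [OG26].

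**Algorithm 5 (one phase).** The data are $x_0\in B$, $\Delta>0$, $\kappa\ge1$ and positive integers $j$ and $P$.

*Step 0 (Initialization).* Compute $f(x_0)$. Set $n=k=0$ and
$$t:=\frac1{2\sqrt\kappa},\qquad\delta:=\frac{t\Delta}2,\qquad\sigma^2:=\frac{R^2}{1024\,j\sqrt\kappa}.\tag{6}$$

*Step 1 (Candidate).* If $n+k=P$, or if (5) is infeasible, return $x_n$. Otherwise, let $(z,W)$ solve (5) and call the black box at $y:=x_n+t(z-x_n)$.

*Step 2 (Descent-step).* If $f(y)\le f(x_n)-\delta$, set $x_{n+1}:=(x_n+y)/2$, compute $f(x_{n+1})$, increase $n$ and go to Step 1.

*Step 3 (Null-step).* Otherwise, set $z_{k+1}:=z$ and $g_{k+1}:=g(y)$, increase $k$ and go to Step 1. □

A phase makes at most $2P+1$ calls, all in $B$. We first show that each null-step raises the value of (5) by a fixed amount.

**Lemma 6.** *Let $(z,W)$ solve (5). Let $(z',W')$ be feasible in (5) and satisfy $\langle g,z'-z\rangle+|g|_{W'}\le0$ for some $g\ne0$. Then*
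$$\Phi(z',W')\ge\Phi(z,W)+\tfrac15.$$

*Proof.* Write $W'=EE^\top$ and $W=ED^2E^\top$, with $D=\operatorname{diag}(d_l)\succ0$. Put $u:=z-z'$ and $\bar z:=(z+z')/2$. From $|E^\top g|\le\langle g,u\rangle$ we get $|E^{-1}u|\ge1$. Define
$$W_1:=E\Big(\frac{I+D}2\Big)^2E^\top,\qquad W_2:=EDE^\top+\tfrac14uu^\top.$$

Both pairs $(\bar z,W_1)$ and $(\bar z,W_2)$ are feasible. Indeed, let $b:=\langle g_i,z_i-z\rangle\ge|DE^\top g_i|$ and $b':=\langle g_i,z_i-z'\rangle\ge|E^\top g_i|$. The triangle inequality gives $(b+b')/2\ge|g_i|_{W_1}$. The Cauchy-Schwarz inequality gives
$$\Big(\frac{b+b'}2\Big)^2=bb'+\tfrac14\langle g_i,u\rangle^2\ge|g_i|_{W_2}^2.$$

Next, $EDE^\top\preceq W_1\preceq(W+W')/2$ and $|\bar z|^2+\frac14|u|^2=\frac12(|z|^2+|z'|^2)$. For both new pairs, the quantity $|\cdot|^2+\operatorname{tr}$ is therefore at most its average over $(z,W)$ and $(z',W')$.

Finally,
$$\frac{\det W_1}{\sqrt{\det W\det W'}}=\prod_l\frac{(1+d_l)^2}{4d_l},\qquad\frac{\det W_2}{\sqrt{\det W\det W'}}=1+\tfrac14|D^{-1/2}E^{-1}u|^2.$$
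If some $d_l\ge2$, the first ratio is at least $9/8$. Otherwise the second one is. Optimality of $(z,W)$ now yields
$$\Phi(z,W)\le\tfrac12\big[\Phi(z,W)+\Phi(z',W')\big]-\log\tfrac98,$$
and $2\log(9/8)>1/5$. □

The next lemma explains why no line-search is needed, and why Step 2 moves only halfway.

**Lemma 7.** *(i) Consider a null-step with $f(x_n)>f^*+\Delta$. Put $g:=g(y)$ and $e:=f(x_n)-f(y)-\langle g,x_n-y\rangle\ge0$. Then $g\in\partial_ef(x_n)$ and*
$$\langle g,z-x^*\rangle\ge\frac\Delta2+\frac{\Delta e}{4\delta}.\tag{7}$$
*In particular, $g\neq0$.*

*(ii) At a descent-step, $D_n:=f(x_n)-f(x_{n+1})\ge\delta/2$, and $\partial_\delta f(x_{n+1})\subset\partial_{4D_n}f(x_n)$.*

*Proof.* (i) The inclusion is the subgradient inequality at $y$. It gives $\langle g,x_n-x^*\rangle\ge\Delta-e$. Failure of the descent test gives $t\langle g,z-x_n\rangle\ge e-\delta$. Hence
$$\langle g,z-x^*\rangle\ge\Delta/2+e(1/t-1),$$
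and $1/t-1\ge1/(2t)=\Delta/(4\delta)$.

(ii) Convexity gives $D_n\ge\delta/2$. For $g\in\partial_\delta f(x_{n+1})$, the affine function $\ell:=f(x_{n+1})-\delta+\langle g,\cdot-x_{n+1}\rangle$ lies below $f$. Therefore
$$\ell(x_n)=2\ell(x_{n+1})-\ell(y)\ge2f(x_{n+1})-2\delta-f(y)\ge f(x_n)-2D_n-\delta.$$
Since $\delta\le2D_n$, we have $g\in\partial_{4D_n}f(x_n)$. □

## 4 Matrix Dilations

By Lemma 6, the null-steps can be counted by exhibiting one feasible pair with small $\Phi$. We use $x^*$, together with a matrix built by space dilations in the sense of Shor [Sho85]. This matrix appears only in the analysis: the algorithm never has to find the subspaces of Theorem 4.

**Lemma 8.** *Let $0\prec W\preceq\sigma^2I$, $\rho>0$ and $\beta\ge1$. Let a set $S$ and a subspace $V$ satisfy*
$$|g|_W\le\beta\rho,\qquad\sigma\operatorname{dist}(g,V)\le\rho/2\qquad\text{for all }g\in S.$$
*Then there is $0\prec W_+\preceq W$ with $|g|_{W_+}\le\rho$ on $S$ and*
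$$\log\det W-\log\det W_+=2\dim V\,\log(2\beta).$$

*Proof.* Write $g=v+u$, with $v\in V$ and $u$ orthogonal to $V$ for the scalar product of $W$. Define
$$|g|_{W_+}^2:=(2\beta)^{-2}|v|_W^2+|u|_W^2.$$
The order relation and the determinant formula follow at once. On $S$, we have $|v|_W\le\beta\rho$ and $|u|_W\le\sigma\operatorname{dist}(g,V)\le\rho/2$. □

We say that the data of a phase are *admissible* if $f\in\mathcal F$ and, for an integer $s\ge1$,
$$\Delta=2^{-s}GR,\qquad f(x_0)\le f^*+2\Delta,\qquad\kappa\ge1+L_jR^2/\Delta.$$
For such data and $l\ge0$, put
$$j_l:=\min\{i:\ 1+L_iR^2/\Delta\le4^l\kappa\}\le j.$$

**Proposition 9.** *Suppose that a phase with admissible data returns a point of value greater than $f^*+\Delta$. Then there is $W^*\succ0$ such that $(x^*,W^*)$ satisfies all the cuts of the phase and*
$$\Phi(x^*,W^*)\le1184\,j\sqrt\kappa+12\sum_{l=0}^{s-1}j_l.\tag{8}$$

*Proof.* All the centers have values in $]f^*+\Delta,f^*+2\Delta]$, so $\sum_nD_n\le\Delta$. Put $\rho:=\Delta/8$ and $S_n:=\partial_\delta f(x_n)$.

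Apply Theorem 4 with the index $j_l$, and use (6) and $2\delta\le\Delta$. For each $n$ and $l$, we get a subspace $V_{n,l}$ of dimension less than $4j_l$ such that
$$\sigma^2\operatorname{dist}(g,V_{n,l})^2\le\sigma^2\cdot16j\delta\cdot\frac{4^l\kappa\Delta}{R^2}=\Big(\frac{2^l\rho}2\Big)^2\qquad\text{for all }g\in S_n.\tag{9}$$

We also need the implication
$$|\cdot|_W\le\rho\ \text{ on }S_n\quad\Longrightarrow\quad|\cdot|_W\le\rho\,(1+2e/\delta)\ \text{ on }\partial_ef(x_n).\tag{10}$$
It is trivial for $e\le\delta$. For $e>\delta$, take $g^0\in\partial f(x_n)$ and observe that $g^0+(\delta/e)(g-g^0)\in S_n$ whenever $g\in\partial_ef(x_n)$.

*The first center.* For nonzero $g\in S_0$, testing the definition at $x_0+Rg/|g|$ gives $|g|\le G+\delta/R\le2G$. Since $\sigma\le R/32$, the matrix $W=\sigma^2I$ satisfies $|g|_W\le2^s\rho$ on $S_0$.

Apply Lemma 8 successively for $l=s-1,\dots,0$, with radius $2^l\rho$, factor $\beta=2$ and subspace $V_{0,l}$. We obtain $W_0\preceq\sigma^2I$ with $|g|_{W_0}\le\rho$ on $S_0$. The loss in $\log\det$ is at most $8\log4\sum_lj_l\le12\sum_lj_l$.

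*The following centers.* Suppose that $|\cdot|_{W_n}\le\rho$ on $S_n$. By Lemma 7(ii) and (10), $|\cdot|_{W_n}\le\beta_n\rho$ on $S_{n+1}$, where $\beta_n:=1+8D_n/\delta$. Lemma 8 with $V_{n+1,0}$ gives $W_{n+1}\preceq W_n$ such that $|\cdot|_{W_{n+1}}\le\rho$ on $S_{n+1}$.

Since $\log(2+16\tau)\le5\tau$ for $\tau\ge1/2$, the total loss in these dilations is at most
$$8j\sum_n\log(2\beta_n)\le40j\Delta/\delta=160\,j\sqrt\kappa.$$

Let $W^*$ be the last matrix. It is below every $W_n$. For a cut produced at $x_n$ with error $e$, (10) and (7) give
$$|g_i|_{W^*}\le\frac\Delta8+\frac{\Delta e}{4\delta}\le\langle g_i,z_i-x^*\rangle.$$
Thus $(x^*,W^*)$ is feasible. Finally, $\operatorname{tr}W^*\le N\sigma^2$ and $|x^*|^2/\sigma^2\le1024j\sqrt\kappa$. Adding the losses proves (8). □

## 5 Complexity Issues

Throughout this section, $0<\varepsilon\le GR/2$ and $\nu:=\lceil\log_2(GR/\varepsilon)\rceil$.

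### 5.1 The Upper Bound

**Theorem 10.** *(i) A phase with admissible data and*
$$P\ge6000\,j\sqrt\kappa+60\sum_{l=0}^{s-1}j_l\tag{11}$$
*returns a point of value at most $f^*+\Delta$.*

*(ii) Let $L_j<\infty$. A deterministic method knowing $G$, $R$, $\varepsilon$, $j$ and $L_j$ minimizes every $f\in\mathcal F$ over $B$ within $\varepsilon$, using at most*
$$C\,j\Big(\sqrt{L_jR^2/\varepsilon}+\nu^2\Big)\tag{12}$$
*calls.*

*Proof.* (i) Suppose not. By Proposition 9, problem (5) stays feasible, so the phase ends with $n+k=P$. All the $g_i$ are nonzero by Lemma 7(i). Lemma 6 then gives $k\le5\Phi(x^*,W^*)$, and Lemma 7(ii) gives $n\le2\Delta/\delta=8\sqrt\kappa$. By (8), $n+k<P$, a contradiction.

(ii) Start from $0$, where $f(0)\le f^*+GR$. Run the phases $s=1,\dots,\nu$, each from the output of the previous one, with
$$\Delta=2^{-s}GR,\qquad\kappa=1+L_jR^2/\Delta,\qquad P=\lceil6000j\sqrt\kappa+60js\rceil.$$
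By (i) and induction, all the data are admissible and the final error is at most $\varepsilon$. The sum of $\sqrt\kappa$ over the phases is at most $\nu+5\sqrt{L_jR^2/\varepsilon}$, which gives (12). □

### 5.2 A Hard Function

We use the classical plan of a function that reveals one coordinate per call, composed with a random rotation [NY83], [WS17]. Smoothing a maximum of shifted coordinates is also classical [GN15]. The new task is to make the spectrum decay at *every* point while keeping the later coordinates hidden. We do this by nesting one-sided smooth maxima.

We use the conventions $1/\infty=0$ and $1/0=\infty$.

**Lemma 11.** *Let $T\ge1$ be an integer, and let $(\ell_i)$ be a profile with*
$$\sum_{i=1}^{2T}\frac1{i^3\ell_i}\le\frac1{22000}.$$
*There is a convex, 1-Lipschitz, $C^2$ function $h$ on $\mathbb R^T$ with the following properties.*

*(i) If $|\xi_l|<1$ for all $l\ge m$, where $1\le m\le T$, then $h(\xi)=h(\xi_1,\dots,\xi_m,0,\dots,0)$.*

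*(ii) The function $h$ has a global minimizer of norm $4T^{3/2}$, and $h(\xi)>\min h+T$ whenever $|\xi_T|<1$.*

*(iii) For all $\xi$ and all $j\le T$, we have $\lambda_j(\nabla^2h(\xi))\le\ell_j$.*

*Proof.* For $0<q<1$, put
$$\theta(q):=\frac1{4q\sqrt{1-q}}+7000\sum_{i=1}^{2T}\frac1{i\,\ell_i\,(iq+i^3q^3)}.$$
Then
$$\omega:=\int_0^1q\,\theta(q)\,dq\le\frac12+7000\,\frac\pi2\sum_{i=1}^{2T}\frac1{i^3\ell_i}\le1.$$

The function $\theta$ is integrable at $1$ but not at $0$. For $a<0$, we may therefore define $q(a)\in\,]0,1[$ by $\int_{q(a)}^1\theta=-a$. Put $q(a):=1$ for $a\ge0$. For $a<0$ we have $q'(a)=1/\theta(q(a))$, which tends to $0$ as $a\uparrow0$. Hence
$$\chi(a):=\int_{-\infty}^aq$$
is convex and $C^2$, with $\chi(0)=\omega$. Moreover,
$$\chi(a)\ge\max\{0,\omega+a\},\qquad\chi(a)=\omega+a\ \text{ for }a\ge0.\tag{13}$$

Let $j\le T$ with $\ell_j<\infty$. Keeping only the terms $j\le i<2j$ in $\theta$ gives $\theta(q)\ge7000/[16\ell_j(jq+j^3q^3)]$. Thus, for all $a$,
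$$\chi''(a)\le\frac{\ell_j}{436}\big(jq(a)+j^3q(a)^3\big).\tag{14}$$

For $\xi\in\mathbb R^T$, introduce the constant $\xi_0:=-4T-2$. Define $h_T:=\xi_T-3T+\omega$ and, for $m=T-1,\dots,0$,
$$h_m:=h_{m+1}+\chi(a_m),\qquad a_m:=\xi_m-3m-h_{m+1}.$$
We take $h:=h_0$.

Write $q_m:=q(a_m)$ and $\pi_m:=\prod_{l<m}(1-q_l)$. Let $e_1,\dots,e_T$ be the coordinate vectors, and put $e_0:=0$. Then
$$\nabla h_m=q_me_m+(1-q_m)\nabla h_{m+1}.$$
For $m\ge1$, this is a probability vector supported on $\{m,\dots,T\}$. Hence $|\nabla h|\le1$. A second differentiation gives
$$\nabla^2h=\sum_{m=0}^{T-1}\pi_m\,\chi''(a_m)\,v_mv_m^\top,\qquad v_m:=e_m-\nabla h_{m+1},\qquad|v_m|^2\le2.\tag{15}$$
In particular, $h$ is convex.

(i) We claim that $h_l=\xi_l-3l+\omega$ for $l=T,\dots,m$. This holds for $l=T$. If it holds for $l+1$, then $a_l=\xi_l-\xi_{l+1}+3-\omega>0$, and (13) gives it for $l$. Thus $h_m$ is unchanged when $\xi_{m+1},\dots,\xi_T$ are replaced by $0$, and so is $h$.

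(ii) By (13), $h\ge\xi_0+\omega$ everywhere. Adding a constant to all the coordinates of $\xi$ adds that constant to $h_1$, and $h_1(0)=\omega-3$. At $\xi=(-4T,\dots,-4T)$ we therefore have $a_0=1-\omega\ge0$, so $h=\xi_0+\omega$ is minimal there. If $|\xi_T|<1$, then
$$h\ge h_T>-3T-1+\omega=\min h+T+1.$$

(iii) Put $b_m:=\pi_m^{1/3}q_m$. We have $\pi_mq_m=\pi_m-\pi_{m+1}$ and $b_m\le3(\pi_m^{1/3}-\pi_{m+1}^{1/3})$. By telescoping,
$$\sum_m\pi_mq_m\le1,\qquad\sum_mb_m\le3.$$
Fix $j\le T$ with $\ell_j<\infty$, and let $J:=\{m:b_m>6/j\}$. Then $|J|<j/2$.

The terms of (15) indexed by $J$ form a matrix of rank at most $|J|$. By (14), the other terms form a positive semidefinite matrix $H$ with
$$\operatorname{tr}H\le\frac{2\ell_j}{436}\sum_{m\notin J}\big(j\pi_mq_m+j^3b_m^3\big)\le\frac{2\ell_j}{436}(j+108j)=\frac{j\ell_j}2.$$
Weyl's inequality now gives
$$\lambda_j(\nabla^2h)\le\lambda_{j-|J|}(H)\le\frac{\operatorname{tr}H}{j-|J|}\le\ell_j.\qquad\square$$

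**Theorem 12.** *Let the integer $T\ge1$ satisfy*
$$\varepsilon T^2\sum_{i=1}^{2T}\frac1{i^3L_i}\le10^{-6}R^2,\qquad16\,\varepsilon^2T\le G^2R^2,\tag{16}$$
*and let $N\ge300T^5$. Consider a randomized method that makes fewer than $T$ calls, all in $2B$, and returns a point of $2B$. Then there is a $C^2$ function $f\in\mathcal F$, with a global minimizer in $B$, on which its error exceeds $\varepsilon$ with probability at least $3/4$. This remains true if the black box also returns the Hessian.*

*Proof.* Apply Lemma 11 with $\ell_i:=L_iR^2/(16\varepsilon T^2)$. For an $N\times T$ matrix $U$ with orthonormal columns $u_1,\dots,u_T$, put
$$f_U(x):=\frac\varepsilon T\,h(\xi(x)),\qquad\xi(x):=\frac{4T^{3/2}}R\,U^\top x.$$
Its Lipschitz constant is at most $4\varepsilon\sqrt T/R\le G$. Its first $T$ Hessian eigenvalues are those of $h$ multiplied by $16\varepsilon T^2/R^2$, and the others vanish. Hence $f_U\in\mathcal F$. By Lemma 11(ii), it has a global minimizer in $B$.

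Draw $U$ uniformly, and fix the random seed of the method. We may assume that the method makes exactly $T-1$ calls, and that it produces points of $2B$ for every sequence of answers. We regard its output as a $T$-th point.

Let $f^m$ be obtained from $f_U$ by replacing $\xi_{m+1},\dots,\xi_T$ with $0$. Consider the auxiliary run in which the $m$-th call is answered with $f^m$, and denote its points by $y_1,\dots,y_T$. The point $y_m$ depends only on $u_1,\dots,u_{m-1}$. Given these vectors, each $u_l$ with $l\ge m$ is uniform on the unit sphere of their orthogonal complement. Therefore
$$\mathbb E\,\xi_l(y_m)^2\le\frac{64T^3}{N-T}\qquad\text{for }l\ge m.$$
By Markov's inequality, with probability at least $1-64T^5/(N-T)\ge3/4$, we have $|\xi_l(y_m)|<1$ for all $m\le l\le T$.

On this event, Lemma 11(i) shows that $f_U=f^m$ in a neighborhood of $y_m$. By induction, the true run coincides with the auxiliary one. Its output satisfies $|\xi_T|<1$, so its error exceeds $\varepsilon$ by Lemma 11(ii). Averaging over the seed shows that some fixed $U$ has the required property. □

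### 5.3 Comparison of the Bounds

Fix $G$, $R$ and a profile. Let $Q(\varepsilon)$ be the least integer $k$ with the following property. In every dimension, some method, possibly randomized, makes at most $k$ calls in $2B$ and returns an $\varepsilon$-minimizer over $B$ with probability at least $1/2$, for every $f\in\mathcal F$ and every black box for $f$.

**Theorem 13.** *(i) For every profile and every $\varepsilon\le GR/2$, the number $K$ of (2) satisfies*
$$\Big\lfloor\frac K{2000\sqrt{1+\log K}}\Big\rfloor\le Q(\varepsilon)\le C\,K\,\nu^2.$$

*(ii) Let $r\ge0$ and $0<L<\infty$. Let $L_j=\infty$ for $j\le r$ and $L_j=L$ for $j>r$. For all sufficiently small $\varepsilon$, and up to absolute constants,*
$$Q(\varepsilon)\asymp(r+1)\sqrt{LR^2/\varepsilon}.$$

*(iii) Let $L_j=Lj^{-a}$, with $0<L<\infty$, $a\ge0$ and $a\ne2$. For all sufficiently small $\varepsilon$, and up to constants depending only on $a$,*
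$$Q(\varepsilon)\asymp(LR^2/\varepsilon)^{1/\max\{2,a\}}.$$

*In (ii) and (iii), the threshold on $\varepsilon$ depends on $G$, $R$ and the profile. All the upper bounds are attained deterministically, and all the lower bounds hold for $C^2$ functions.*

*Proof.* (i) The upper bound follows from (12) and from the bound $O(G^2R^2/\varepsilon^2)$ of the projected subgradient method [NY83].

For the lower bound, let $T$ be the integer on the left, and assume $T\ge1$. For $i\le2T\le K/2$, definition (2) gives $i\sqrt{L_iR^2/\varepsilon}\ge K/2$. Hence
$$\varepsilon T^2\sum_{i=1}^{2T}\frac1{i^3L_i}\le\frac{4R^2T^2}{K^2}(1+\log K)\le10^{-6}R^2.$$
Also $16T\le K\le G^2R^2/\varepsilon^2$. Theorem 12 applies.

In the remaining cases, as $\varepsilon\to0$, the term $\nu^2$ is negligible and the second condition in (16) holds for $T$ of the stated order.

(ii) Use (12) with $j=r+1$. For the lower bound, insert $\sum_{i>r}i^{-3}\le\frac32(r+1)^{-2}$ in (16).

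(iii) The lower bound follows from (16) and $\sum_{i\le2T}i^{a-3}\le C_a\max\{1,T^{a-2}\}$. For $a<2$, the upper bound is (12) with $j=1$.

For $a>2$, run phase $s$ with $j=\lceil(LR^2/\Delta)^{1/a}\rceil$ and $\kappa=2$. These data are admissible, and $j_l\le1+j4^{-l/a}$. By (11), the phase needs $O_a(j+s)$ calls. Summing over the phases gives $O_a\big((LR^2/\varepsilon)^{1/a}+\nu^2\big)$. □

## 6 Practical Issues

### 6.1 The Subproblem

Problem (5) is convex in $(z,W^{1/2})$. When it is feasible and the $g_i$ are nonzero, shrinking $W$ makes the cuts strict. Multipliers therefore exist, and the optimality conditions give
$$z\in\operatorname{span}\{g_1,\dots,g_k\},\qquad W^{-1}=\sigma^{-2}I+\sum_{i=1}^k\alpha_i\,g_ig_i^\top,\qquad\alpha_i\ge0.$$
The metric is thus a multiple of the identity plus rank-one terms along subgradients, as in the dilation variant mentioned in [LS94, Remark 10]. Here all the coefficients are recomputed at each null-step.

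Once the Gram matrix of the bundle is known, the size of (5) depends on $k$ only. It is still more expensive than the quadratic program of a standard bundle method. Our bounds count calls to the black box and assume that (5) is solved exactly.

### 6.2 An Unknown Profile

The profile need not be known if we accept a logarithmic loss and do without a stopping test.

**Proposition 14.** *Let $\varepsilon\le GR/2$. There is one deterministic method, knowing only $G$, $R$ and $\varepsilon$, with the following property. For every profile, every $f\in\mathcal F$ and every $j$ with $L_j<\infty$, its best point is an $\varepsilon$-minimizer over $B$ after at most*
$$C\,j\log^2(2j)\Big(\sqrt{L_jR^2/\varepsilon}+\nu^2\Big)$$
*calls.*

*Proof.* For each integer $m\ge0$, process $m$ runs the method of Theorem 10(ii) repeatedly. It uses the index $2^m$ and the successive guesses $4^i\nu^4\varepsilon/R^2$, $i=0,1,\dots$, for $L_{2^m}$. Run $i$ takes at most $C2^{m+i}\nu^2$ calls, whether or not its guess is valid.

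Choose $m$ with $j\le2^m<2j$. Every guess that is at least $L_j$ is then valid. By geometric summation, process $m$ succeeds within a constant multiple of (12).

Interleave the processes by giving process $m$ one call in each round whose number is divisible by $(m+1)^2$. The first $n$ rounds use at most $\pi^2n/6$ calls, and the bound follows. □

### 6.3 Remaining Gaps

For a general profile, the two sides of Theorem 13(i) differ by logarithmic factors. At the critical decay $L_j=Lj^{-2}$ and for small $\varepsilon$, Theorems 10 and 12 place $Q(\varepsilon)$ between constant multiples of
$$\sqrt{\frac{LR^2/\varepsilon}{\log(LR^2/\varepsilon)}}\qquad\text{and}\qquad\sqrt{LR^2/\varepsilon}.$$
We do not know the exact order there.

The lower bounds require high dimension and concern the whole class $\mathcal F$. They make no claim about smaller classes, such as those of Example 3 or functions with a prescribed Lipschitz constant for the Hessian.

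## References

[AL86] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48:499–523, 1986.

[BN89] R.H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM Journal on Numerical Analysis*, 26:727–739, 1989.

[CCG05] N. Cesa-Bianchi, A. Conconi, and C. Gentile. A second-order perceptron algorithm. *SIAM Journal on Computing*, 34:640–668, 2005.

[CDP08] K. Crammer, M. Dredze, and F. Pereira. Exact convex confidence-weighted learning. In *Advances in Neural Information Processing Systems 21*, 2008.

[CIL92] M.G. Crandall, H. Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bulletin of the American Mathematical Society*, 27:1–67, 1992.

[DJ22] D. Davis and L. Jiang. A nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064, 2022.

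[DSJ24] N. Doikov, S.U. Stich, and M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843, 2024.

[GN15] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31:1–14, 2015.

[HN59] P. Hartman and L. Nirenberg. On spherical image maps whose Jacobians do not change sign. *American Journal of Mathematics*, 81:901–920, 1959.

[Lan15] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 149:1–45, 2015.

[LOS00] C. Lemaréchal, F. Oustry, and C. Sagastizábal. The $\mathcal U$-Lagrangian of a convex function. *Transactions of the American Mathematical Society*, 352:711–729, 2000.

[LS94] C. Lemaréchal and C. Sagastizábal. An approach to variable metric bundle methods. In *System Modelling and Optimization*, Lecture Notes in Control and Information Sciences 197, pages 144–162. Springer, 1994.

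[LZ26a] Z. Lin and Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization. arXiv:2601.14680, 2026.

[LZ26b] Z. Lin and Z. Zhang. Proximal bundle methods: Global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, 2026.

[LZX+23] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint, 2023.

[MS05] R. Mifflin and C. Sagastizábal. A $\mathcal{VU}$-algorithm for convex minimization. *Mathematical Programming*, 104:583–608, 2005.

[Nes83] Yu. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27:372–376, 1983.

[NY83] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[OG26] M. Obozov and A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.

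[Sho85] N.Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[TKE88] S.P. Tarasov, L.G. Khachiyan, and I.I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 37:226–230, 1988.

[WS17] B. Woodworth and N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.

[ZS25] Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces. Preprint, 2025.
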